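# Price Bounds for Dynamic Multi-Agent Systems: A Short Proof of Social Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the quadratic social shaping theorem of Salehi, Chen, Ratnam, Petersen, and Shi. The theorem concerns $n$ agents with linear dynamics, quadratic utilities, and quadratic consumption, who trade a resource in positive total supply over a finite horizon. It gives an explicit bound on their state weights that keeps the equilibrium price below a prescribed threshold. We compare the equilibrium with two other plans: one switches the inputs off, and the other rescales a single input. The Cauchy–Schwarz inequality then bounds the price, without duality or a Riccati equation. The argument yields both of the known admissible sets and improves their price guarantee by a factor of $\sqrt n$. Next, we give short proofs of two zero-price theorems of the same authors over an infinite horizon. These assume concave negative definite utilities, non-negative convex consumption vanishing at the origin, and supply bounded away from zero. Every equilibrium with finite payoffs has only finitely many nonzero prices. For controllable agents with small initial states, every social welfare maximizer is an equilibrium at zero price.

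## I. Introduction

A price can allocate a scarce resource among agents who decide independently. At a competitive equilibrium, each agent responds optimally to the price and the trades cancel. For multi-agent systems (MAS) with linear dynamics over a finite horizon, such equilibria exist and maximize social welfare under convexity and supply assumptions [1]. The price may nevertheless be very high. Social shaping restricts the agents' preferences so that the price stays affordable.

Salehi, Chen, Ratnam, Petersen, and Shi [2] gave an explicit solution of this problem for quadratic MAS over a finite horizon; see also [3]. They obtained two admissible sets for the state weights. The first [2, Theorem 2] comes from differentiating each agent's payoff and expanding every future state in terms of the inputs. The second [2, Theorem 3] contains the first, and we refer to it as the social shaping theorem. Its proof solves each agent's linear quadratic regulator (LQR) problem, bounds the Riccati matrices by backward induction, and extracts the price from the feedback law. We know of no other proof. The same paper shows that prices eventually vanish over an infinite horizon, and that zero prices suffice for small initial states [2, Theorems 7 and 8]; see also [4], and [5] for a variant in microgrids.

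In this paper, we prove the social shaping theorem directly from the definition of equilibrium. The key observation is that the future states never have to be computed. Their cost is at most what it would be with the inputs switched off, and this is all the first-order condition needs. The resulting bound is smaller than that of [2] by a factor of at least $\sqrt n$, and it is asymptotically attained as the initial states grow. Over an infinite horizon, under Assumption 3 below, we derive both zero-price theorems from one fact: exhausting the supply at a time step costs at least a fixed amount of utility.

Several ingredients are borrowed. Lemma 1 is complementary slackness, as in [2, Lemma 1 and Proposition 2]. The first-order identity (7) appears, in expanded form, in the proof of [2, Theorem 2]. Comparison with the zero input is a standard way to bound an optimal cost, and here it does the work of the Riccati estimate [2, Eq. (19)]. Counting time steps by the least stage cost outside a ball is familiar from constrained LQR [6], [7]. Our contribution is the shorter argument that these ingredients give, together with the sharper bound. All proofs are self-contained.

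The paper is organized as follows. Section II describes the model. Section III proves the social shaping theorem, and Section IV treats the infinite horizon. Section V gives an example on sharpness, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the operator norm it induces. Inequalities between symmetric matrices refer to the semidefinite order. Empty sums are zero.

## II. Problem Formulation

### A. The Dynamic Multi-agent Model

The agents are indexed by $\mathcal V=\{1,\dots,n\}$ and the time steps by $\mathcal T=\{0,\dots,N-1\}$. We allow $N=\infty$. Agent $i$ has a given initial state and dynamics

$$
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathbb R^d,\quad u_i(t)\in\mathbb R^m .
$$

At time $t$, it holds $a_i(t)\in\mathbb R$ units of the resource, consumes $h_i(u_i(t))$, and sells an amount $e_i(t)\in\mathbb R$ subject to

$$
e_i(t)\le a_i(t)-h_i(u_i(t)). \tag{1}
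$$

The total supply $C(t)=\sum_i a_i(t)$ is assumed positive. Given prices $\lambda=(\lambda_t)_{t\in\mathcal T}$, the payoff of agent $i$ is

$$
\phi_i(x_i(N))+\sum_{t\in\mathcal T}\big[f_i(x_i(t),u_i(t))+\lambda_te_i(t)\big],
$$

where $f_i$ and $\phi_i$ are its running and terminal utilities. The terminal term is absent when $N=\infty$.

We stack the agents' states and inputs into vectors $x(t)$ and $u(t)$, and put $h(u)=\sum_ih_i(u_i)$. A matrix without an agent index is block diagonal; for example, $A=\operatorname{blockdiag}\{A_1,\dots,A_n\}$. The sequences of all inputs and all trades are denoted by $U$ and $E$.

### B. Competitive Equilibrium

**Definition 1.** A triple $(\lambda^*,U^*,E^*)$ is a *competitive equilibrium* if the following hold.

(i) At the prices $\lambda^*$, the inputs and trades of each agent give it a finite payoff, which is maximal subject to its dynamics and (1).

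(ii) The trades balance: $\sum_ie_i^*(t)=0$ for all $t\in\mathcal T$.

When $N=\infty$, a finite payoff means a convergent series. We write $x^*(t)$ for the states generated by $U^*$.

**Lemma 1.** *At a competitive equilibrium, $\lambda_t^*\ge0$ and $h(u^*(t))\le C(t)$ for all $t\in\mathcal T$. If $\lambda_t^*>0$, then (1) is an equality at time $t$ for every agent, and $h(u^*(t))=C(t)$.*

*Proof.* An agent can always lower a single trade $e_i(t)$, and can raise it if (1) is strict. Its payoff changes by $\lambda_t^*$ times the change in the trade. Hence $\lambda_t^*\ge0$, and $\lambda_t^*>0$ forces equality in (1). Summing (1) over $i$ and using the balance of trades gives the claims about $h$. ∎

### C. Social Welfare Maximization

A pair $(U,E)$ is *feasible* if it satisfies (1) for all agents and its trades balance at every time step. A *social welfare maximizer* is a feasible pair with the largest total utility.

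## III. Quadratic Social Shaping

In this section, $N$ is finite. We use the assumptions of [2], except that $Q_i$ and $R_i$ may be singular.

**Assumption 1.** For each $i\in\mathcal V$,

$$
f_i(x,u)=-x^\top Q_ix-u^\top R_iu,\qquad \phi_i(x)=-x^\top Q_ix,\qquad h_i(u)=u^\top H_iu,
$$

with symmetric matrices $Q_i\ge0$, $R_i\ge0$, and $H_i>0$.

**Assumption 2.** There are constants $\alpha,\beta,\gamma,\rho>0$ such that, for each $i\in\mathcal V$,

$$
\|A_i\|\le\alpha,\qquad \|B_i\|\le\beta,\qquad \|x_i(0)\|\le\gamma,\qquad H_i\ge\rho I .
$$

**Social Shaping Problem.** Given a threshold $\lambda^\dagger>0$, find $\delta_{\max}>0$ such that no equilibrium price exceeds $\lambda^\dagger$ whenever $\|Q_i\|\le\delta_{\max}$ for all $i$.

### A. The Price Bound

**Theorem 1.** *Let $N$ be finite, let Assumptions 1 and 2 hold, and let $\|Q_i\|\le\delta_{\max}$ for all $i\in\mathcal V$. Then every competitive equilibrium satisfies, for all $k\in\mathcal T$,*

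$$
\lambda_k^*\le\frac{\beta\,\delta_{\max}}{\sqrt{C(k)\rho}}\sum_{t=k+1}^{N}\Bigg[\sqrt n\,\gamma\,\alpha^{2t-k-1}+\beta\sum_{j=0}^{k-1}\sqrt{\frac{C(j)}{\rho}}\,\alpha^{2t-j-k-2}\Bigg]. \tag{2}
$$

*Proof.* Lemma 1 and Assumption 2 give $\|u^*(t)\|\le\sqrt{C(t)/\rho}$ for all $t$. Since $\|x(0)\|\le\sqrt n\,\gamma$, the dynamics give

$$
\|x^*(k)\|\le\sqrt n\,\gamma\,\alpha^k+\beta\sum_{j=0}^{k-1}\sqrt{\frac{C(j)}{\rho}}\,\alpha^{k-1-j}. \tag{3}
$$

Each agent may choose any inputs and trade with equality in (1). By Lemma 1, its equilibrium trades earn exactly what this rule would earn at its equilibrium inputs. Adding the payoffs and discarding constants, we see that $U^*$ minimizes

$$
J(U)=\sum_{t=1}^{N}x(t)^\top Qx(t)+\sum_{t=0}^{N-1}u(t)^\top(R+\lambda_t^*H)u(t) \tag{4}
$$

over all input sequences. Every term of (4) is non-negative.

Fix $k$ with $\lambda_k^*>0$, as (2) is otherwise immediate. Define the vector $\xi$ of weighted future states and the free response map $\Phi$ by

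$$
\xi=\big(Q^{1/2}x^*(t)\big)_{t=k+1}^{N},\qquad \Phi v=\big(Q^{1/2}A^{t-k-1}v\big)_{t=k+1}^{N}.
$$

The states after time $k$ contribute $\|\xi\|^2$ to $J(U^*)$, and

$$
\|\Phi\|^2\le\delta_{\max}\sum_{t=k+1}^{N}\alpha^{2t-2k-2}. \tag{5}
$$

*Switch off all inputs from time $k$ onward.* The earlier inputs and the states up to time $k$ are unchanged, the input cost does not rise, and $\xi$ becomes $\Phi Ax^*(k)$. Since $J$ cannot decrease,

$$
\|\xi\|\le\|\Phi Ax^*(k)\|. \tag{6}
$$

*Alternatively, multiply only $u^*(k)$ by $1+s$.* The input cost at time $k$ is multiplied by $(1+s)^2$, and $\xi$ becomes $\xi+s\,\Phi Bu^*(k)$. The derivative of $J$ vanishes at $s=0$, so

$$
u^*(k)^\top(R+\lambda_k^*H)u^*(k)=-\xi^\top\Phi Bu^*(k). \tag{7}
$$

By Lemma 1, the left side of (7) is at least $\lambda_k^*C(k)$. The Cauchy–Schwarz inequality and (6) therefore give

$$
\lambda_k^*C(k)\le\|\Phi Ax^*(k)\|\,\|\Phi Bu^*(k)\|\le\alpha\beta\,\|\Phi\|^2\,\|x^*(k)\|\sqrt{C(k)/\rho}.
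$$

Substituting (3) and (5) yields (2). ∎

### B. The Admissible Sets

Condition (8) below is the hypothesis of [2, Theorem 3], where the case $k=0$ is written separately.

**Corollary 1** (Social shaping theorem). *Under the hypotheses of Theorem 1, suppose that for all $k\in\mathcal T$,*

$$
\delta_{\max}\sum_{t=k+1}^{N}\Bigg[\gamma\,\alpha^{2t-k-1}+\beta\sum_{j=0}^{k-1}\sqrt{\frac{C(j)}{\rho}}\,\alpha^{2t-j-k-2}\Bigg]\le\frac{\sqrt{C(k)\rho}}{n\beta}\,\lambda^\dagger. \tag{8}
$$

*Then every competitive equilibrium satisfies $\lambda_k^*\le\lambda^\dagger/\sqrt n\le\lambda^\dagger$ for all $k\in\mathcal T$.*

*Proof.* Each bracket in (2) is at most $\sqrt n$ times the corresponding bracket in (8). ∎

The hypothesis of [2, Theorem 2] is (8) with the inner sum extended to all $j\in\{0,\dots,t-1\}\setminus\{k\}$. The added terms are positive, so that hypothesis implies (8). Thus Corollary 1 proves both theorems.

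## IV. The Infinite Horizon

We now take $N=\infty$ and drop Assumptions 1 and 2. In their place we use [2, Assumption 4].

**Assumption 3.** Each $f_i:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is concave, zero at the origin, and negative elsewhere. Each $h_i:\mathbb R^m\to\mathbb R$ is convex, non-negative, and zero at the origin. There is a constant $C>0$ with $C(t)\ge C$ for all $t$.

Define the stage cost and the total cost by

$$
\ell(x,u)=-\sum_{i=1}^nf_i(x_i,u_i),\qquad L(U)=\sum_{t=0}^\infty\ell(x(t),u(t))\in[0,\infty].
$$

The total utility is $-L(U)$. The functions $\ell$ and $h$ are finite and convex, hence continuous.

**Lemma 2.** *Under Assumption 3, there are $r,\eta>0$ such that $\ell(x,u)<\eta$ implies $\|u\|<r$ and $h(u)<C$.*

*Proof.* Choose $r$ so that $h(u)<C$ whenever $\|u\|<r$. Let $\eta>0$ be the minimum of $\ell$ on the sphere of radius $r$ about the origin. If $z=(x,u)$ has $\|z\|\ge r$, then convexity and $\ell(0)=0$ give

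$$
\eta\le\ell\Big(\frac{r}{\|z\|}z\Big)\le\frac{r}{\|z\|}\,\ell(z)\le\ell(z).
$$

Thus $\ell(z)<\eta$ forces $\|u\|\le\|z\|<r$. ∎

The next two results contain Theorems 8 and 7 of [2], respectively.

**Theorem 2.** *Let Assumption 3 hold, and let $\eta$ be as in Lemma 2. At every infinite-horizon competitive equilibrium, $L(U^*)$ is finite and at most $L(U^*)/\eta$ prices are nonzero. In particular, $\lambda_t^*=0$ for all sufficiently large $t$.*

*Proof.* The trades balance, so the $n$ finite payoffs add up to $-L(U^*)$. If $\lambda_t^*\ne0$, then $h(u^*(t))=C(t)\ge C$ by Lemma 1. By Lemma 2, this time step contributes at least $\eta$ to $L(U^*)$. ∎

**Theorem 3.** *Let Assumption 3 hold, and let every pair $(A_i,B_i)$ be controllable. Then there is an open ball $\mathbb X_0$ about the origin such that, for each $x(0)\in\mathbb X_0$:*

*(i) every social welfare maximizer $(U^*,E^*)$ forms a competitive equilibrium with $\lambda^*=0$;*

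*(ii) such a maximizer exists, and its total utility is finite.*

*Proof.* Every input sequence with $L(U)<\eta$ is part of a feasible pair. Indeed, Lemma 2 gives $h(u(t))<C(t)$ for all $t$, so the agents can share the surplus equally, as in [2]:

$$
e_i(t)=a_i(t)-h_i(u_i(t))-\frac{C(t)-h(u(t))}{n}.
$$

By controllability, there are inputs depending linearly on $x(0)$ that steer the state to zero in $d$ steps and vanish afterward. Their total cost is continuous in $x(0)$ and zero at the origin. It is therefore below $\eta$ on some open ball $\mathbb X_0$ about the origin. Fix $x(0)\in\mathbb X_0$.

(i) A maximizer has $L(U^*)<\eta$, so any cheaper input sequence would also be part of a feasible pair. Hence $U^*$ minimizes $L$ over all input sequences. In particular, no agent can raise its utility by changing its own inputs. At zero prices, the payoff equals the utility. Since $E^*$ satisfies (1) and balances, Definition 1 is met.

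(ii) Take a minimizing sequence for $L$ with all costs below $\eta$. By Lemma 2, all its inputs have norm below $r$. A diagonal subsequence converges at every time step to some $U^*$. Each partial sum of $L$ is continuous in finitely many inputs, so $L(U^*)\le\inf L<\eta$. Thus $U^*$ is part of a feasible pair, which maximizes social welfare. ∎

## V. Illustrative Example

We show that (2) is asymptotically attained at every time step. Fix $n$, a finite $N$, and positive supplies $C(t)$. Take identical scalar agents with

$$
A_i=\alpha,\quad B_i=\beta,\quad H_i=\rho,\quad Q_i=\delta_{\max}>0,\quad R_i=1,\quad x_i(0)=\gamma,\quad a_i(t)=C(t)/n .
$$

Put $w_t=\sqrt{C(t)/(n\rho)}$, $u_i^*(t)=-w_t$, and $e_i^*(t)=0$. The trades balance, and (1) holds with equality. Define the prices by

$$
(1+\rho\lambda_k^*)\,w_k=\beta\,\delta_{\max}\sum_{t=k+1}^{N}\alpha^{t-k-1}x_i^*(t). \tag{9}
$$

As $\gamma\to\infty$ with the other data fixed, $x_i^*(t)=\gamma\alpha^t+O(1)$. Therefore

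$$
\lambda_k^*=\frac{\beta\,\delta_{\max}}{\sqrt{C(k)\rho}}\sum_{t=k+1}^{N}\sqrt n\,\gamma\,\alpha^{2t-k-1}+O(1). \tag{10}
$$

For large $\gamma$, all these prices are positive, so each agent does best to trade with equality in (1). Its payoff is then concave in its inputs, and (9) states that the gradient vanishes at $u_i^*$. The triple is thus a competitive equilibrium. By (10), the ratio of the two sides of (2) tends to one. Consequently, the factor $\sqrt n$ in (2) cannot be replaced by any smaller number.

## VI. Conclusion

In this paper, we proved the finite-horizon social shaping theorem for quadratic MAS by testing the equilibrium against two simple deviations. The proof covers both admissible sets of [2] and improves their price guarantee by a factor of $\sqrt n$. Over an infinite horizon, under Assumption 3, one lower bound on the stage cost showed that equilibrium prices eventually vanish. With controllability, the same bound showed that zero prices support the social optimum for small initial states.
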